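\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\ddir}{\mathsf{d}^{\mathsf{dir}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{A Directional Gapped Dimension and the Minimax Regret of Vector-Valued Online Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
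\maketitle

\begin{abstract}
We determine the minimax regret of online regression with outputs in a Hilbert space, for every bounded class and every horizon, up to logarithms of the horizon and a universal constant factor in the radius of the labels. For convex classes the radius is unchanged. The bounds do not depend on the dimension of the outputs. The answer is given by a shattering dimension with two scales: functions must separate along a direction while remaining close in norm. The underlying result is a two-sided estimate of offset Rademacher complexity with an arbitrary offset, which also covers transductive prediction and Bregman losses on normed spaces. As an application, a class whose one-dimensional projections have entropy exponent $p<2$ can be learned at the scalar rate for the exponent $2p/(2-p)$. This is sharp, and at $p=2$ the regret can be linear.
\end{abstract}

\section{Introduction}

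For real-valued classes, the difficulty of online regression can be read off from sequential covering numbers. If the entropy at scale $\alpha$ grows as $\alpha^{-p}$, then up to logarithms the regret over $n$ rounds is at most $n^{p/(p+2)}$ for $p\le2$ and $n^{1-1/p}$ for $p\ge2$ \cite{RS14}. Jia, Polyanskiy and Rakhlin \cite{JPR25} showed that the first rate is a lower bound for \emph{every} such class. Their tool is a gapped dimension, in which the shattering functions must stay close to prescribed values. Closeness controls the negative term of the offset Rademacher process, and on the real line imposing it costs only logarithmic factors.

This paper gives a class-by-class theory for functions with values in the unit ball $B$ of a Hilbert space $H$, as in multi-output regression and operator learning. Neither half of the scalar theory carries over. The constant functions have infinite covering numbers and logarithmic regret. In the other direction, a class may have gapped dimension at most one with respect to the norm and still have linear regret (Proposition~\ref{prop:tag}).

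The remedy is to measure the gap and the closeness in different ways. Label each node of a binary tree with a context $x_t$, a direction $u_t\in B$, a center $\mu_t\in B$ and a threshold $s_t\in\RR$. We ask that every path $\eps$ be realized by some $f\in\cF$ with
\begin{equation}\label{eq:dir}
\eps_t\big(\ip{u_t}{f(x_t)}-s_t\big)\ge\alpha
\qquad\text{and}\qquad
\|f(x_t)-\mu_t\|\le\rho
\qquad\text{for all }t.
\end{equation}
Let $\ddir(\cF,\alpha,\rho)$ be the largest depth of such a tree. Suppose the adversary repeats each node $k$ times, adding noise of size $r$ in the direction $u_t$ to the center. At each level the class then gains about $r\alpha\sqrt k$ and pays at most $k\rho^2$. The best strategy of this form earns about
\begin{equation}\label{eq:Gamma-dir}
\Gamma_n(\cF,r)=\sup\Big\{d\,\big(r\alpha\sqrt k-k\rho^2\big):\ d\le\ddir(\cF,\alpha,\rho),\ dk\le n\Big\}.
\end{equation}
Our main result, Theorem~\ref{thm:hilbert}, says that no adversary can do substantially better. For every class, the minimax regret with labels of norm at most $R\ge2$ satisfies
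\[
\Gamma_n(\cF,R/2)\ \le\ \cV_n(\cF,R)\ \le\ C\big(\Gamma_n(\cF,512R)+R/n\big)\log^4(2n).
\]
For convex classes the two values of $\Gamma_n$ agree up to a constant. For general classes a constant-factor window in $R$ remains. It cannot be traded for a factor in front of $\Gamma_n$: we show that multiplying $R$ by a constant can change the regret from polylogarithmic to linear.

The upper bound is the main work. The dimension constrains a function only on the rounds where it is close to the center, and the set of these rounds may be far too complex to describe. We construct covers whose accuracy on each round adapts to the distance from the center, without encoding that distance. We then chain over the \emph{size} of the cover rather than over a common accuracy.

The closest general result is the sequential minimax dimension of Raman, Subedi and Tewari \cite{RaST25}. It characterizes learnability for bounded losses, but its upper and lower bounds can differ polynomially, and the upper bound does not capture rates below $\sqrt n$. Reductions to individual coordinates \cite{RaST24a} depend on the number of outputs. Bounds without that dependence are known for particular problems, such as linear operators \cite{RaST24b} and multiclass classification \cite{HMRST23}. Offsets for general scalar losses are studied in \cite{RS15}. We know of no earlier matching bounds for arbitrary vector-valued classes. We credit the techniques we borrow where they are used.

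\paragraph{Organization} Section~\ref{sec:offset} introduces a gapped dimension for an arbitrary offset and shows that it determines the offset Rademacher complexity. Section~\ref{sec:vector} applies this to regression, compares the dimension with earlier ones, derives sharp rates from one-dimensional projections, and treats other losses. The proofs are in the appendices.

\paragraph{Notation} A tree $\mathbf z$ of depth $m$ is a sequence of maps $z_t$ on $\{-1,1\}^{t-1}$, $t\le m$. When the path $\eps$ is understood, $z_t$ means $z_t(\eps_1,\dots,\eps_{t-1})$. Random paths are uniform. We put $L=\log(2n)$. The letter $C$ denotes universal constants and $C_p$ constants depending only on $p$; both may change between lines. The symbols $\tilde{\mathcal O}$ and $\tilde\Theta$ hide powers of $L$.

\section{Gapped Dimensions for General Offsets}\label{sec:offset}

Let $\cF$ be a nonempty set and let $\cZ=\cX\times\mathcal W$. We call the first coordinate of $z\in\cZ$ its \emph{context}. Fix a gain $g:\cF\times\cZ\to[-1,1]$ and an offset $h:\cF\times\cZ\to[0,\infty)$. No relation between $g$ and $h$ is assumed. A $\cZ$-valued tree is \emph{transductive} if the context at each node depends only on its level.

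\begin{definition}[Gapped Dimension for a General Offset]\label{def:dim}
Let $\alpha>0$ and $\beta\ge0$. A $\cZ$-valued tree $\mathbf z$ of depth $d$ is shattered at scale $(\alpha,\beta)$ if there is a real-valued tree $\mathbf s$ such that, for each $\eps\in\{-1,1\}^d$, some $f^\eps\in\cF$ satisfies, for all $t\le d$:
\begin{enumerate}
\item $\eps_t\big(g(f^\eps,z_t)-s_t\big)\ge\alpha$;
\item $h(f^\eps,z_t)\le\beta$.
\end{enumerate}
We write $\dd(\alpha,\beta)$ for the supremum of the depths of shattered trees, and $\dd^{\sf tr}(\alpha,\beta)$ for the same supremum over transductive trees.
\end{definition}

\subsection{Covering Numbers}

At a single scale, the dimension controls covers that are required to be accurate only where the offset is small.

\begin{lemma}\label{lem:cover}
Let $0<\alpha\le1$, $\beta\ge0$, and let $\mathbf z$ have depth at most $n$. There is a set of at most $(5n/\alpha)^{\dd(\alpha,\beta)}$ real-valued trees such that, for every $f$ and every path, one of them, $\mathbf v$, satisfies
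\[
|g(f,z_t)-v_t|\le2\alpha\qquad\text{whenever }h(f,z_t)\le\beta.
\]
If $\mathbf z$ is transductive, the exponent may be replaced by $\dd^{\sf tr}(\alpha,\beta)\log_2(n+1)$.
\end{lemma}

The proof adapts the expert construction of \cite{BPS09,RST15} to partially defined functions. The transductive case uses the counting potential of \cite{AHHM21,HRSS24}. The next lemma merges the covers for different values of $\beta$ by intersecting intervals, as in Lepski's method \cite{Lep90}.

\begin{lemma}\label{lem:merge}
Let $\beta_0<\beta_1<\cdots$ tend to infinity, and let $\alpha_i>0$ with $\alpha_i\ge1/2$ for all large $i$. Let $\cC_i$ be the cover of Lemma~\ref{lem:cover} at scale $(\alpha_i,\beta_i)$ if $\alpha_i<1/2$, and let it consist of the zero tree otherwise. There is a set of at most $\prod_i|\cC_i|$ trees such that, for every $f$ and every path, one of them satisfies
\[
|g(f,z_t)-v_t|\le4\alpha_i\qquad\text{for all $t$ and $i$ with }h(f,z_t)\le\beta_i.
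\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:cover}.

\subsection{Two-Sided Bounds for Offset Rademacher Complexity}

For $r>0$, define
\begin{align*}
\cR_n(r)&=\max_{0\le m\le n}\ \sup_{\mathbf z}\ \E\sup_{f\in\cF}\sum_{t=1}^m\big\{r\eps_tg(f,z_t)-h(f,z_t)\big\},\\
\Gamma_n(r)&=\sup\Big\{d\,\big(r\alpha\sqrt k-k\beta\big):\ d\le\dd(\alpha,\beta),\ dk\le n\Big\}.
\end{align*}
The last supremum is over $\alpha>0$, $\beta\ge0$ and integers $d\ge0$, $k\ge1$. Thus $\Gamma_n$ is nondecreasing in $r$, and $0\le\Gamma_n(r)\le rn$.

\begin{theorem}\label{thm:offset}
For every $\cF$, $g$, $h$, every $n\ge1$ and every $r>0$,
\[
\Gamma_n(r/\sqrt2)\ \le\ \cR_n(r)\ \le\ C\big(\Gamma_n(128r)+r/n\big)L^4 .
\]
If both quantities are restricted to transductive trees, the same holds with $L^5$ in place of $L^4$.
\end{theorem}

The proof is in Appendix~\ref{app:offset}. The lower bound is the block construction used in \cite{RST15,JPR25}. The upper bound chains the covers of Lemma~\ref{lem:merge}, truncating the links in the spirit of Ossiander \cite{Oss87}. The truncation keeps the factor multiplying $r$ independent of $n$.

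\section{Directional Gapped Dimensions}\label{sec:vector}

\subsection{Hilbert-Valued Functions}

Let $H$ be a real Hilbert space with closed unit ball $B$, and let $\cF\subseteq\{f:\cX\to B\}$ be nonempty.

\begin{definition}[Directional Gapped Dimension]
For $z=(x,\mu,u)\in\cX\times B\times B$, put $g(f,z)=\ip{u}{f(x)}$ and $h(f,z)=\|f(x)-\mu\|^2$. The directional gapped dimension of $\cF$ is $\ddir(\cF,\alpha,\rho)=\dd(\alpha,\rho^2)$.
\end{definition}

Shattering is now condition \eqref{eq:dir}, and $\Gamma_n(r)$ is the quantity $\Gamma_n(\cF,r)$ of \eqref{eq:Gamma-dir}. When the horizon and the constraint $k\ge1$ allow it, the best block length is of order $(r\alpha/\rho^2)^2$. A level of the tree then contributes about $r^2(\alpha/\rho)^2$, so it counts as a fraction $(\alpha/\rho)^2$ of a degree of freedom.

\paragraph{Application: Online and Transductive Regression} The minimax regret with labels of norm at most $R$ is
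\[
\cV_n(\cF,R)=\Big\{\sup_{x_t\in\cX}\ \inf_{\hat y_t\in H}\ \sup_{\|y_t\|\le R}\Big\}_{t=1}^n
\Big[\sum_{t=1}^n\|\hat y_t-y_t\|^2-\inf_{f\in\cF}\sum_{t=1}^n\|f(x_t)-y_t\|^2\Big],
\]
where the operators in braces are applied for $t=1,\dots,n$ in turn. In the transductive game, the sequence $x_1,\dots,x_n$ is chosen and announced first. The setting of \cite{JPR25} is $H=\RR$ and $R=2$.

\begin{theorem}\label{thm:hilbert}
For every $H$, every $\cF\subseteq\{f:\cX\to B\}$, every $n\ge1$ and every $R\ge2$,
\[
\Gamma_n(\cF,R/2)\ \le\ \cV_n(\cF,R)\ \le\ C\big(\Gamma_n(\cF,512R)+R/n\big)L^4 .
\]
If $\cF$ is convex, or only star-shaped, then $512R$ may be replaced by $R/2$. Both statements hold for the transductive game, with transductive trees and with $L^5$ in place of $L^4$.
\end{theorem}

The proof is in Appendix~\ref{app:regret}. The upper bound goes through minimax duality and does not provide an efficient algorithm. One consequence needs no convexity: a class has regret $\tilde{\mathcal O}(n^\theta)$, $\theta\ge0$, for every fixed label radius if and only if $\Gamma_n(\cF,r)=\tilde{\mathcal O}(n^\theta)$ for every fixed $r$.

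\subsection{Comparison to Other Scale-Sensitive Dimensions}\label{sec:compare}

At $\rho=1$ the closeness condition is vacuous, since one can take $\mu_t=0$. Hence $\ddir(\cF,\alpha,1)$ is the usual sequential scale-sensitive dimension, with margin $\alpha$, of the real-valued class $\{(x,u)\mapsto\ip{u}{f(x)}\}$. Two familiar convex classes show that this single scale is not enough.

\begin{proposition}\label{prop:convex}
Let $H$ be infinite-dimensional, let $\cX=B$, and fix a unit vector $e_0$. Put $\cF_1=\{x\mapsto a:a\in B\}$ and $\cF_2=\{x\mapsto\ip{a}{x}e_0:a\in B\}$. For $0<\alpha\le\rho\le1$,
\[
\ddir(\cF_1,\alpha,\rho)=\lfloor\rho^2/\alpha^2\rfloor,\qquad
\ddir(\cF_2,\alpha,\rho)=\lfloor1/\alpha^2\rfloor .
\]
These agree at $\rho=1$, whereas $\cV_n(\cF_1,2)=\tilde{\mathcal O}(1)$ and $\cV_n(\cF_2,2)=\tilde\Theta(\sqrt n)$.
\end{proposition}

The two rates are well known. They show that closeness, which changes the dimension only by logarithms on the real line, has a polynomial effect for vector outputs.

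In the next example, each function carries its own name in an orthogonal coordinate. This device comes from multiclass learning \cite{DSBS15}; see \cite{RaST24b} for a related separation for operators.

\begin{proposition}\label{prop:tag}
For each $0<\gamma\le1/2$ there is a class $\cF\subseteq\{f:\mathbb N\to B\}$, with $H=\ell_2$, such that:
\begin{enumerate}
\item Its covering numbers at scale $1/4$ are infinite, and $\ddir(\cF,\gamma,1)=\infty$.
\item Its sequential gapped dimension in the sense of \cite{JPR25}, taken with the norm distance and witnesses in $B$, is at most $1$ at every scale $(\alpha,\alpha/20)$.
\item $\cV_n(\cF,R)\le CR^2L^4$ if $2\le R\le2^{-13}/\gamma$, while $\cV_n(\cF,R)\ge n/2$ if $R\ge2/\gamma$.
\end{enumerate}
\end{proposition}

Both propositions are proved in Appendix~\ref{app:compare}.

\subsection{Sharp Rates from One-Dimensional Projections}

It is natural to ask how much scalar complexity says about a vector-valued class. Consider the class of all its projections,
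\[
\cG=\big\{x\mapsto\ip{v}{f(x)}:\ v\in B,\ f\in\cF\big\}.
\]
Let $\mathcal N_\infty^{\sf seq}(\cG,\mathbf x,\alpha)$ be the least number of real-valued trees such that every function of $\cG$, along every path of $\mathbf x$, is uniformly within $\alpha$ of one of them.

\begin{theorem}\label{thm:proj}
Let $0<p<2$, $A\ge1$ and $R\ge2$. Suppose that $\log\mathcal N_\infty^{\sf seq}(\cG,\mathbf x,\alpha)\le A\alpha^{-p}$ for all $\alpha>0$ and all trees $\mathbf x$ of depth at most $n$. Then
\[
\cV_n(\cF,R)\le C_pL^{10}\cdot
\begin{cases}
A\,R^{2-p}\,n^{p/2},&0<p\le1,\\[2pt]
A^{1/p}R\,n^{3/2-1/p},&1\le p<2.
\end{cases}
\]
Conversely, for each $0<p\le2$ there is a convex class that satisfies the hypothesis for every $n$ with $A=C_pL$, and has $\cV_n(\cF,2)\ge\frac1{10}\,n^{\max\{p/2,\;3/2-1/p\}}$ for all large $n$.
\end{theorem}

These are the scalar rates $n^{q/(q+2)}$ and $n^{1-1/q}$ for the exponent $q$ defined by
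\begin{equation}\label{eq:q}
\frac1q=\frac1p-\frac12 .
\end{equation}
So an entropy exponent $p$ for the projections guarantees learnability in every output dimension exactly when $p<2$. The class $\cF$ itself may have no finite cover. The proof, in Appendix~\ref{app:proj}, bounds the depth of a shattered tree and applies Theorem~\ref{thm:hilbert}.

\subsection{Other Norms and Losses}\label{sec:general}

Let $E$ be a normed space with dual $E^*$. Let $\Phi:E\to\RR\cup\{+\infty\}$ be convex, with weakly compact sublevel sets and an everywhere finite conjugate $\Phi^*$. Let $\cF\subseteq\{f:\cX\to E\}$. Assume that every value $f(x)$ has norm at most $1$, and that $\Phi$ has a subgradient of norm at most $1$ there.

Write $\cV_n^\Phi(\cF,R)$ for the minimax regret under the loss $\ell(a,y)=\Phi(a)-\ip{y}{a}$, with labels $y\in E^*$ of norm at most $R$. For $z=(x,\mu,u)$ with $\mu,u\in E^*$ and $\|u\|\le1$, put
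\begin{equation}\label{eq:gh}
g(f,z)=\ip{u}{f(x)},\qquad h(f,z)=\Phi(f(x))+\Phi^*(\mu)-\ip{\mu}{f(x)} .
\end{equation}
The offset is nonnegative by the Fenchel--Young inequality.

\begin{theorem}\label{thm:general}
Let $R\ge1$, and define $\Gamma_n$ from \eqref{eq:gh} with centers $\|\mu\|\le R$. Then
\[
\cV_n^\Phi(\cF,R)\le C\big(\Gamma_n(256R)+R/n\big)L^4
\qquad\text{and}\qquad
\Gamma_n(256R)\le\cV_n^\Phi(\cF,364R).
\]
The transductive version holds with $L^5$ in place of $L^4$.
\end{theorem}

The proof is in Appendix~\ref{app:regret}. No smoothness or strong convexity of $\Phi$ is needed. The regret is unchanged if the adversary may play $\Phi+\psi$ for any convex $R$-Lipschitz $\psi$, because the forecaster can linearize $\psi$ at its prediction. The theorem therefore covers online convex optimization with prescribed curvature against an arbitrary class of policies.

\begin{thebibliography}{HMRST23}
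\bibitem[AHHM21]{AHHM21} N.~Alon, S.~Hanneke, R.~Holzman, and S.~Moran. A theory of PAC learnability of partial concept classes. In \emph{FOCS}, 2021.
\bibitem[BPS09]{BPS09} S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz. Agnostic online learning. In \emph{COLT}, 2009.
\bibitem[DPW13]{DPW13} R.~DeVore, G.~Petrova, and P.~Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. \emph{Constructive Approximation}, 37, 2013.
\bibitem[DSBS15]{DSBS15} A.~Daniely, S.~Sabato, S.~Ben-David, and S.~Shalev-Shwartz. Multiclass learnability and the ERM principle. \emph{JMLR}, 16, 2015.
\bibitem[Haa81]{Haa81} U.~Haagerup. The best constants in the Khintchine inequality. \emph{Studia Mathematica}, 70, 1981.
\bibitem[HMRST23]{HMRST23} S.~Hanneke, S.~Moran, V.~Raman, U.~Subedi, and A.~Tewari. Multiclass online learning and uniform convergence. In \emph{COLT}, 2023.
\bibitem[HRSS24]{HRSS24} S.~Hanneke, V.~Raman, A.~Shaeiri, and U.~Subedi. Multiclass transductive online learning. arXiv:2411.01634, 2024.
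\bibitem[JPR25]{JPR25} Z.~Jia, Y.~Polyanskiy, and A.~Rakhlin. A gapped scale-sensitive dimension and lower bounds for offset Rademacher complexity. arXiv:2509.20618, 2025.
\bibitem[Lep90]{Lep90} O.~Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and Its Applications}, 35, 1990.
\bibitem[Oss87]{Oss87} M.~Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. \emph{Annals of Probability}, 15, 1987.
\bibitem[RS14]{RS14} A.~Rakhlin and K.~Sridharan. Online non-parametric regression. In \emph{COLT}, 2014.
\bibitem[RS15]{RS15} A.~Rakhlin and K.~Sridharan. Online nonparametric regression with general loss functions. arXiv:1501.06598, 2015.
\bibitem[RST15]{RST15} A.~Rakhlin, K.~Sridharan, and A.~Tewari. Online learning via sequential complexities. \emph{JMLR}, 16, 2015.
\bibitem[RaST24a]{RaST24a} V.~Raman, U.~Subedi, and A.~Tewari. A characterization of multioutput learnability. \emph{JMLR}, 25, 2024.
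\bibitem[RaST24b]{RaST24b} V.~Raman, U.~Subedi, and A.~Tewari. Online infinite-dimensional regression: learning linear operators. In \emph{ALT}, 2024.
\bibitem[RaST25]{RaST25} V.~Raman, U.~Subedi, and A.~Tewari. A unified theory of supervised online learnability. In \emph{ALT}, 2025.
\end{thebibliography}

\appendix

\section{Missing Proofs in Section~\ref{sec:offset}}

\subsection{Proofs of Lemmas~\ref{lem:cover} and~\ref{lem:merge}}\label{app:cover}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
We may assume that $d=\dd(\alpha,\beta)$ is finite. For $V\subseteq\cF$, let $\dim V$ be its dimension at scale $(\alpha,\beta)$, with $\dim\emptyset=-1$. At most $2/\alpha+2$ of the cells $I_i=[i\alpha,(i+1)\alpha)$, $i\in\mathbb Z$, meet $[-1,1]$. Put
\[
V_{z,i}=\{f\in V:\ h(f,z)\le\beta,\ g(f,z)\in I_i\}.
\]
For nonempty $V$, call the cell $i$ \emph{heavy} at $z$ if $\dim V_{z,i}=\dim V$. Two cells $i$ and $i'\ge i+3$ cannot both be heavy. Otherwise, joining their shattered trees under the root $z$, with threshold $(i+2)\alpha$, would give a tree of depth $\dim V+1$ shattered by $V$. So there is a point $\pi(V,z)$ within $2\alpha$ of every point of every heavy cell. Put $\pi(\emptyset,z)=0$.

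To each list of at most $d$ pairs (round, cell), with distinct rounds, associate a tree as follows. Start with $V=\cF$ and follow the path. If round $t$ is listed with cell $i$, output the midpoint of $I_i$ and replace $V$ by $V_{z_t,i}$. Otherwise output $\pi(V,z_t)$. The output depends only on $\eps_1,\dots,\eps_{t-1}$. There are at most $(1+n(2/\alpha+2))^d\le(5n/\alpha)^d$ lists.

Given $f$ and a path, list successively the rounds at which $h(f,z_t)\le\beta$ and the cell of $g(f,z_t)$ is not heavy, each with that cell. Then $f$ stays in $V$, and every listed round lowers $\dim V$. The list therefore has at most $d$ entries, and its tree has the required accuracy.

Now let $\mathbf z$ be transductive, with contexts $x_1,\dots,x_m$. Let $N_t(V)$ count the sets $T\subseteq\{t,\dots,m\}$ for which $V$ shatters a tree whose successive levels have contexts $(x_s)_{s\in T}$. The empty set counts if and only if $V\neq\emptyset$. For $i'\ge i+3$ and any $z$ with context $x_t$,
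\[
N_t(V)\ge N_{t+1}(V_{z,i})+N_{t+1}(V_{z,i'}).
\]
Indeed, a set counted on the right is counted on the left, and a set $T$ counted twice also contributes $\{t\}\cup T$. Call the cell $i$ heavy if $N_{t+1}(V_{z,i})>N_t(V)/2$. Again $i$ and $i'\ge i+3$ cannot both be heavy, so the same construction applies. The count never increases, is at least halved on every listed round, stays positive, and starts at no more than $(n+1)^{\dd^{\sf tr}(\alpha,\beta)}$. So at most $\dd^{\sf tr}(\alpha,\beta)\log_2(n+1)$ rounds are listed.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:merge}]
Choose $\mathbf v^i\in\cC_i$ for each $i$. At each node, form the intervals
\[
J_i=[v^i_t-2\alpha_i,\ v^i_t+2\alpha_i]\cap[-1,1],
\]
which equal $[-1,1]$ for large $i$. Let $\hat\imath$ be the least index for which $\bigcap_{i\ge\hat\imath}J_i$ is nonempty, and let $v_t$ be the midpoint of that intersection. This defines one tree for each choice of $(\mathbf v^i)_i$.

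Given $f$ and a path, choose each $\mathbf v^i$ to approximate $f$ on that path. If $h(f,z_t)\le\beta_i$, then $g(f,z_t)\in J_{i'}$ for all $i'\ge i$, so $\hat\imath\le i$. Hence $v_t$ and $g(f,z_t)$ both lie in $J_i$, which has length at most $4\alpha_i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:offset}}\label{app:offset}

We use the finite-class offset inequality of \cite{RS14}. For a finite set $\cD$ of real-valued trees and any $\lambda>0$,
\begin{equation}\label{eq:finite}
\E\max_{\delta\in\cD}\sum_t\big(\eps_t\delta_t-\lambda\delta_t^2\big)\le\frac{\log|\cD|}{2\lambda}.
\end{equation}
It follows from Jensen's inequality and $\E\exp\big(2\lambda\sum_t(\eps_t\delta_t-\lambda\delta_t^2)\big)\le1$.

\paragraph{Lower bound.} Take a tree of depth $d$ shattered at scale $(\alpha,\beta)$, and let $dk\le n$. Repeat the current node for $k$ rounds. Then move to the child given by the sign of the sum $S_i$ of the $k$ signs in this block, breaking ties as $+1$. The resulting tree has depth $dk$, and it is transductive if the original one is.

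Evaluate the supremum at the function that realizes the sequence of block signs. If $s_i$ is the threshold in block $i$, this block contributes at least $r\alpha|S_i|+rs_iS_i-k\beta$. The threshold is fixed before the block begins, so $\E s_iS_i=0$. By Khintchine's inequality \cite{Haa81}, $\E|S_i|\ge\sqrt{k/2}$. Therefore $\cR_n(r)\ge d\,(r\alpha\sqrt{k/2}-k\beta)$.

\paragraph{Upper bound.} Replacing $h$ by $h/r$, we may assume $r=1$. Fix a tree $\mathbf z$ of depth at most $n$, and put
\[
G=\Gamma_n(128)+\frac1n,\qquad J=\lfloor\log_2n\rfloor,\qquad b_i=2^{-i}G\quad(i\in\mathbb Z,\ i\le J).
\]
Then $n^{-2}\le b_J\le2G/n$. For a given $f$ and path, write $g_t=g(f,z_t)$ and $h_t=h(f,z_t)$. Let $\bar h_t$ be the smallest of the numbers $b_i$ that is at least $h_t$. Then
\begin{equation}\label{eq:round}
h_t\ge\bar h_t/2-G/n .
\end{equation}

\emph{Step 1: bounding the dimension.} For $0\le j\le J$ and $i\le J$, let $\alpha_{ij}=\frac1{64}\max\{\sqrt{b_ib_j},\,b_i\}$. We claim that
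\begin{equation}\label{eq:dimbound}
\dd(\alpha_{ij},b_i)\le2^j-1 .
\end{equation}
Suppose not. Taking $d=2^j$ in the definition of $\Gamma_n(128)<G$ gives
\[
128\,\alpha_{ij}<b_j/\sqrt k+b_i\sqrt k\qquad\text{for all integers }1\le k\le2^{J-j}.
\]
If $i\le j$, the choice $k=1$ gives $128\alpha_{ij}<2b_i$. If $i>j$, the choice $k=2^{i-j}$ gives $128\alpha_{ij}<2\sqrt{b_ib_j}$. Both contradict the definition of $\alpha_{ij}$.

\emph{Step 2: adaptive covers.} For each $j$, apply Lemma~\ref{lem:merge} to the scales $(\alpha_{ij},b_i)$, $i=J,J-1,\dots$. We have $\alpha_{ij}\ge b_i/64\ge1/(64n^2)$, and at most $CL$ indices $i$ have $\alpha_{ij}<1/2$. By \eqref{eq:dimbound}, we obtain a set $\cD_j$ with $\log|\cD_j|\le C(2^j-1)L^2$. For every $f$ and path, some $\mathbf v^j\in\cD_j$ satisfies
\begin{equation}\label{eq:approx}
|g_t-v^j_t|\le\tfrac1{16}\max\Big\{\sqrt{b_j\bar h_t},\ \bar h_t\Big\}\qquad\text{for all }t.
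\end{equation}
In particular, $\cD_0$ consists of a single tree.

\emph{Step 3: truncated links.} For $1\le j\le J$, define
\[
\delta^j_t=(v^j_t-v^{j-1}_t)\,\mathbb I\big\{|v^j_t-v^{j-1}_t|\le3b_j/16\big\}.
\]
The tree $\delta^j$ is determined by $\mathbf v^j$ and $\mathbf v^{j-1}$. So it ranges over a set of log-cardinality at most $C2^jL^2$.

If $\bar h_t\le b_j$, then \eqref{eq:approx} gives
\[
|v^j_t-v^{j-1}_t|\le\frac{1+\sqrt2}{16}\sqrt{b_j\bar h_t}\le\frac{3b_j}{16},
\]
and the link is not truncated. If $\bar h_t>b_j$, then $|\delta^j_t|\le3b_j/16\le\frac3{16}\sqrt{b_j\bar h_t}$. In both cases,
\begin{equation}\label{eq:link}
(\delta^j_t)^2\le b_j\bar h_t/4 .
\end{equation}
Now write $\bar h_t=b_i$ and put $l=\max\{i,0\}$, so that $b_l\le\bar h_t$. No link with $1\le j\le l$ is truncated on round $t$. These links telescope, and hence
\begin{equation}\label{eq:resid}
\Big|g_t-v^0_t-\sum_{j=1}^J\delta^j_t\Big|
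\le|g_t-v^l_t|+\sum_{j>l}\frac{3b_j}{16}
\le\frac{\bar h_t}{16}+\frac{3\bar h_t}{16}=\frac{\bar h_t}4 .
\end{equation}

\emph{Step 4: summation.} Of the offset $\bar h_t/2$ in \eqref{eq:round}, one half pays for \eqref{eq:resid}. We divide the other half equally among the $J$ links. By \eqref{eq:link},
\[
\sum_t(\eps_tg_t-h_t)\le G+\sum_t\eps_tv^0_t+\sum_{j=1}^J\sum_t\Big(\eps_t\delta^j_t-\frac{(\delta^j_t)^2}{Jb_j}\Big).
\]
Take the supremum over $f$ and then the expectation. The term with $\mathbf v^0$ does not depend on $f$ and has mean zero. By \eqref{eq:finite}, link $j$ contributes at most $CJb_j2^jL^2=CJGL^2$. The total is at most $CGL^4$.

In the transductive case, Step~1 bounds $\dd^{\sf tr}$ instead, and Lemma~\ref{lem:cover} costs one more factor $L$ in Step~2. \qed

\section{Missing Proofs in Section~\ref{sec:vector}}

\subsection{Proofs of Theorems~\ref{thm:hilbert} and~\ref{thm:general}}\label{app:regret}

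The following lemma is the symmetrization argument of \cite{RS14}, carried out in the setting of Section~\ref{sec:general}.

\begin{lemma}\label{lem:dual}
For $Q\ge1$, let $\cR_n^Q$ be the offset complexity of \eqref{eq:gh} with centers $\|\mu\|\le Q$. Then, for every $r>0$,
\[
\cV_n^\Phi(\cF,Q)\le\cR_n^Q(2Q)\qquad\text{and}\qquad\cR_n^Q(r)\le\cV_n^\Phi(\cF,Q+r).
\]
The same holds for the transductive quantities.
\end{lemma}

\begin{proof}
For $c:\cF\to\RR$ bounded above, put
\[
W_m(c)=\sup_{\mathbf z}\E\sup_f\Big[c(f)+\sum_{t=1}^m\big\{2Q\eps_tg(f,z_t)-h(f,z_t)\big\}\Big].
\]
This functional is finite and convex, and it commutes with the addition of constants. We show that for every $x$ and $\eta>0$ there is a prediction $a$ such that
\begin{equation}\label{eq:step}
\ell(a,y)+\psi(y)\le W_m(c)+\eta\qquad\text{for all }\|y\|\le Q,
\end{equation}
where $\psi(y)=W_{m-1}\big(f\mapsto c(f)-\ell(f(x),y)\big)$. Using such a prediction on every round bounds the regret by $W_n(0)+n\eta$, which proves the first inequality.

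Let $y,y'$ be independent copies of a finitely supported random label with mean $\mu$. Put $z=(x,\mu,(y-y')/(2Q))$, and note that $h(f,z)$ does not depend on $y$ or $y'$. Since $\inf_a\E\ell(a,y)=-\Phi^*(\mu)$,
\begin{align*}
\inf_a\E[\ell(a,y)+\psi(y)]
&=\E W_{m-1}\big(f\mapsto c(f)+\ip{y-\mu}{f(x)}-h(f,z)\big)\\
&\le\E W_{m-1}\big(f\mapsto c(f)+2Q\eps\,g(f,z)-h(f,z)\big)\ \le\ W_m(c).
\end{align*}
Here $\eps$ is an independent sign. The first inequality uses Jensen's inequality in $y'$ and the symmetry of $y-y'$. The second follows by joining two trees under the root $z$.

For finitely many real-valued convex functions on a convex set, the infimum of their maximum equals the supremum, over their convex combinations, of the infimum. So \eqref{eq:step} can be satisfied for any finite set of labels. Each label defines a weakly closed set of admissible $a$, and the set for $y=0$ is weakly compact. Hence some $a$ works for all labels.

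For the second inequality, fix a tree of depth $m\le n$. The adversary follows a random path and plays $y_t=\mu_t+r\eps_tu_t$. The conditional expected loss of the forecaster is at least $-\Phi^*(\mu_t)$, and
\[
-\Phi^*(\mu_t)-\ell(f(x_t),y_t)=r\eps_tg(f,z_t)-h(f,z_t).
\]
So the expected regret after $m$ rounds is at least the expected supremum on this tree. The adversary then selects a nearly best $f$. On each remaining round it plays a subgradient of $\Phi$ at $f(x_t)$ of norm at most $1$. No prediction does better than $f(x_t)$ against that label.

Both arguments apply unchanged when the context at each level is prescribed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Combine Lemma~\ref{lem:dual}, for $Q=R$, with Theorem~\ref{thm:offset}. For the second inequality take $r=256\sqrt2\,R$, and note that $1+256\sqrt2\le364$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hilbert}]
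Take $\Phi(a)=\|a\|^2/2$. Then $\cV_n=2\cV_n^\Phi$, and the offset in \eqref{eq:gh} is $\|f(x)-\mu\|^2/2$. Projecting a center onto $B$ does not increase its distance to any $f(x)$. Let $\cR_n$ be the complexity for the offset $\|f(x)-\mu\|^2$ with centers in $B$. Lemma~\ref{lem:dual}, with $Q=1$ on the left and $Q=R$ on the right, gives
\[
\cR_n(2(R-1))\le\cV_n(\cF,R)\le\cR_n(4R).
\]
Since $\sqrt2(R-1)\ge R/2$, Theorem~\ref{thm:offset} yields both bounds.

Suppose that $\cF$ is star-shaped about $f_0$, and let $0<\lambda\le1$. In a shattered tree, replace $f^\eps$, $\mu_t$ and $s_t$ by
\[
(1-\lambda)f_0+\lambda f^\eps,\qquad(1-\lambda)f_0(x_t)+\lambda\mu_t,\qquad(1-\lambda)\ip{u_t}{f_0(x_t)}+\lambda s_t .
\]
This shows that $\ddir(\cF,\lambda\alpha,\lambda\rho)\ge\ddir(\cF,\alpha,\rho)$, also for transductive trees. Hence $\Gamma_n(\cF,\lambda r)\ge\lambda^2\Gamma_n(\cF,r)$, and $\Gamma_n(\cF,512R)\le2^{20}\Gamma_n(\cF,R/2)$.
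\end{proof}

\subsection{Missing Proofs in Section~\ref{sec:compare}}\label{app:compare}

We first record some elementary facts. Suppose that a tree of depth $d\ge1$ satisfies \eqref{eq:dir}. Comparing the two branches at the root gives $\alpha\le\rho$. Summing \eqref{eq:dir} along a random path gives, for every $H$-valued tree $\nu$,
\begin{equation}\label{eq:avg}
\alpha d\le\E\sum_{t=1}^d\eps_t\ip{u_t}{f^\eps(x_t)-\nu_t},
\end{equation}
because $s_t$ and $\ip{u_t}{\nu_t}$ are independent of $\eps_t$. With $N=dk$, a term of \eqref{eq:Gamma-dir} can be written as
\begin{equation}\label{eq:T}
T=r\alpha\sqrt{dN}-N\rho^2,\qquad d\le N\le n .
\end{equation}
Finally, for $\alpha\le1/2$ the choice $k=\lfloor1/(4\alpha^2)\rfloor$ puts $\alpha\sqrt k$ in $[1/\sqrt8,1/2]$. Therefore
\begin{equation}\label{eq:diag}
d\le\min\{\ddir(\cF,\alpha,\alpha),\,n\alpha^2\}\quad\Longrightarrow\quad\cV_n(\cF,2)\ge\Gamma_n(\cF,1)\ge d/5 .
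\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
For any $B$-valued tree $w$ we have $\E\|\sum_{t\le d}\eps_tw_t\|\le\sqrt d$. For $\cF_1$, every $f^\eps$ is a constant within $\rho$ of the center $\mu_1$ at the root. So \eqref{eq:avg} with $\nu_t=\mu_1$ gives $\alpha\sqrt d\le\rho$. For $\cF_2$, the choices $\nu_t=0$ and $w_t=\ip{u_t}{e_0}x_t$ give $\alpha\sqrt d\le1$.

Both bounds are attained with orthonormal vectors $e_1,\dots,e_d$, with $\mu_t=0$, $s_t=0$ and $a=\alpha\sum_t\eps_te_t$. For $\cF_1$ take $u_t=e_t$. For $\cF_2$ take $x_t=e_t$ and $u_t=e_0$.

By \eqref{eq:T}, $\Gamma_n(\cF_1,r)\le r^2/4$ and $\Gamma_n(\cF_2,r)\le r\sqrt n$. The lower bound for $\cF_2$ is \eqref{eq:diag} with $d=\lfloor\sqrt n\rfloor$ and $\alpha=d^{-1/2}$, for $n\ge16$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tag}]
Let $\sigma$ range over the sign sequences that are eventually $+1$. Take orthonormal vectors $e_0$ and $(e_\sigma)_\sigma$, and put
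\[
f_\sigma(x)=\gamma\sigma_xe_0+\tfrac12e_\sigma .
\]
Distinct functions are at distance at least $1/\sqrt2$ at every point, so there is no finite cover at scale $1/4$. The choice $x_t=t$, $u_t=e_0$, $\mu_t=0$, $s_t=0$ shows that $\ddir(\cF,\gamma,1/\sqrt2)=\infty$. This proves the first claim.

In the definition of \cite{JPR25}, each node has two witnesses at distance at least $\alpha$, so $\alpha\le2$. A function realizing a path must be within $\alpha/20$ of the selected witness at each node. Two paths that split at the second level would give distinct functions within $\alpha/10\le1/5$ of each other at the root. This is impossible, which proves the second claim.

If a tree of depth $d\ge1$ satisfies \eqref{eq:dir}, then two distinct functions are within $\rho$ of $\mu_1$, so $\rho^2\ge1/8$. Moreover, \eqref{eq:avg} gives $\alpha d\le\gamma d+\sqrt d/2$. Hence, when $r\gamma\le1/16$,
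\[
T\le r\gamma N+r\sqrt N/2-N/8\le r\sqrt N/2-N/16\le r^2 .
\]
Theorem~\ref{thm:hilbert}, with $r=512R$, gives the upper bound in the third claim. If $R\ge2/\gamma$, the choice $d=n$, $k=1$ gives $\Gamma_n(\cF,R/2)\ge n(R\gamma/2-1/2)\ge n/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:proj}}\label{app:proj}

\paragraph{Upper bound.} Let $K=A^{1/p}\ge1$, and let $q$ be as in \eqref{eq:q}. For each $j\ge1$, the hypothesis gives a sequential cover of $\cG$ at scale $Kj^{-1/p}$ with at most $e^j$ elements.

Fix a tree of depth $1\le d\le n$ that satisfies \eqref{eq:dir}. We may assume $\rho\le1$, since the center $0$ is always available. Put $m_0=\lceil(K/\rho)^q\rceil$, so that
\begin{equation}\label{eq:m0}
Km_0^{-1/q}\le\rho\le C_pKm_0^{-1/q}.
\end{equation}
We will prove that
\begin{equation}\label{eq:goal}
\alpha\sqrt d\le C_pKL^3\cdot
\begin{cases}m_0^{1-1/p},&p\le1,\\ d^{1-1/p},&p\ge1.\end{cases}
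\end{equation}
If $m_0>d$, this follows from $\alpha\le\rho$ and \eqref{eq:m0}. So assume $m_0\le d$.

We identify a list of vectors $w_1,\dots,w_m$ with the operator $v\mapsto(\ip{v}{w_t})_{t\le m}$ from $H$ to $\RR^m$. Its singular values are denoted by $\sigma_1\ge\sigma_2\ge\cdots$.

\emph{Step 1: the spectrum of one function.} Let $M=(f(x_1),\dots,f(x_m))$, for any $f\in\cF$ and any $m\le n$ points. We claim that
\begin{equation}\label{eq:sing}
\sigma_j(M)\le e\sqrt m\,Kj^{-1/p}.
\end{equation}
Take a cover of $\cG$ on the tree with constant levels $x_1,\dots,x_m$, and restrict it to one path. This covers $M(B)$ by at most $e^j$ Euclidean balls of radius $\sqrt m\,Kj^{-1/p}$. Since $M(B)$ contains a $j$-dimensional ball of radius $\sigma_j(M)$, comparing $j$-dimensional volumes gives \eqref{eq:sing}.

\emph{Step 2: the centers are nearly low-dimensional.} We use a determinant argument of the kind used for greedy bases \cite{DPW13}. Let $\kappa=(e+1)(2e)^{1/p}$. Along a path, start from $E_0=\{0\}$. Put $E_t=E_{t-1}+\RR\mu_t$ if $\mathrm{dist}(\mu_t,E_{t-1})>\kappa\rho$, and $E_t=E_{t-1}$ otherwise.

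Suppose that $m\ge1$ centers are added. Let $U$ be their list, and let $M$ be the list of values of $f^\eps$ at the same nodes. The squared Hilbert--Schmidt norm of $U-M$ is at most $m\rho^2$, so $\sigma_j(U-M)\le\rho\sqrt{m/j}$. By Weyl's inequality and \eqref{eq:sing}, for $j\le m$,
\[
\sigma_j(U)\le\sigma_{\lceil j/2\rceil}(M)+\sigma_{\lceil j/2\rceil}(U-M)\le(2m/j)^{1/p}\big(eKm^{-1/q}+\rho\big).
\]
The product of the singular values of $U$ equals the product of the successive distances, so it exceeds $(\kappa\rho)^m$. Since $\prod_{j\le m}(2m/j)\le(2e)^m$, we obtain $(e+1)\rho<eKm^{-1/q}+\rho$. Hence $m<m_0$.

Let $\nu_t$ be the projection of $\mu_t$ onto $E_t$. It depends only on $\eps_1,\dots,\eps_{t-1}$. Put $F_t=f^\eps(x_t)-\nu_t$, so that $\|F_t\|\le(\kappa+1)\rho$.

Apply Gram--Schmidt to the added centers. Along a path, the sequence $(\ip{v}{\nu_t})_t$ is determined by the at most $m_0$ coordinates of $v$ in this basis. The basis vectors needed at time $t$ are known at time $t$. So, for $\delta\le1$, a $\delta$-net of the unit ball of $\RR^{m_0}$ gives a sequential cover of $\{(\ip{v}{\nu_t})_t:v\in B\}$ at scale $\delta$, with at most $(3/\delta)^{m_0}$ elements.

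\emph{Step 3: spectral bands.} On each path, let $v_1,v_2,\ldots\in H$ be the right singular vectors of $F=(F_1,\dots,F_d)$ that have nonzero singular values. Divide them into bands indexed by $m\in\{m_0,2m_0,4m_0,\dots\}$, $m\le d$. Band $m_0$ contains the indices $j\le2m_0$, and each later band contains the indices $m<j\le2m$. There are at most $CL$ bands.

Fix a band $m$, and let $\Pi$ be the projection onto its span. With new independent signs $\eta_j$, put
\[
v=\frac1{\sqrt{2m}}\sum_{j\in\text{band}}\eta_jv_j\in B,\qquad X_t=\ip{v}{u_t},\qquad Y_t=\ip{v}{F_t}.
\]
Then
\begin{equation}\label{eq:band}
\ip{u_t}{\Pi F_t}=2m\,\E_\eta X_tY_t,\qquad
\|Y\|_2^2=\frac1{2m}\sum_{j\in\text{band}}\sigma_j(F)^2\le S^2,
\end{equation}
where $S=C_pK\sqrt d\,m^{-1/p}$ with $C_p\ge1$. For the first band, the last inequality follows from $\|F_t\|\le(\kappa+1)\rho$ and \eqref{eq:m0}. For the others, let $M=(f^\eps(x_t))_{t\le d}$. The list $(\nu_t)_t$ has rank at most $m_0$, so $\sigma_j(F)\le\sigma_{j-m_0}(M)$. Since $j-m_0>m/2$, the inequality follows from \eqref{eq:sing}.

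\emph{Step 4: one band.} Let $\theta=\sqrt{L/m}$, and let $\bar X_t$ be $X_t$ clipped to $[-\theta,\theta]$. By Hoeffding's inequality, $\mathbb P_\eta(|X_t|>\theta)\le2e^{-m\theta^2}=1/n$. Since $|X_t|\le1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:clip}
\E_\eta\sum_t|X_t-\bar X_t|\,|Y_t|\le S .
\end{equation}

Let $j$ run through $m,2m,4m,\dots$, up to the first value $j^*\ge d$. Each such $j$ is at most $2n$. As in the proof of Proposition~\ref{prop:convex}, the class $\{u\mapsto\ip{v}{u}:v\in B\}$ on $B$ shatters no tree deeper than $j$ with margin $j^{-1/2}$. Lemma~\ref{lem:cover}, with $h=0$ and followed by clipping, gives approximating trees $X^j$. The hypothesis and Step~2 give approximating trees $Y^j$. On the realized path they satisfy
\[
\|X^j\|_\infty\le\theta,\qquad\|\bar X-X^j\|_\infty\le2j^{-1/2},\qquad\|Y-Y^j\|_\infty\le2Kj^{-1/p}.
\]
Because $j\ge m_0$, the pair $(X^j,Y^j)$ lies in a fixed set of log-cardinality at most $C_pjL$.

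Since $p<2$ and $j\ge m$, we have $m^{-1/2}j^{-1/p}\le m^{-1/p}j^{-1/2}$. With products taken coordinatewise, it follows that
\begin{equation}\label{eq:prod}
\|\bar XY-X^jY^j\|_2\le2j^{-1/2}S+2\theta\sqrt d\,Kj^{-1/p}\le CS\sqrt{L/j}.
\end{equation}
Also $\|\bar XY\|_2\le\theta S=S\sqrt{L/m}$.

Write $\bar XY$ as the sum of $X^mY^m$, the successive differences $X^jY^j-X^{j/2}Y^{j/2}$, and a remainder. By \eqref{eq:prod} at $j^*\ge d$, the remainder has $\ell_1$ norm at most $CS\sqrt L$. Optimizing $\lambda$ in \eqref{eq:finite} shows that a random member $\delta$ of a finite set $\cD$, with $\ell_2$ norm at most $s$ on the realized path, has $\E\sum_t\eps_t\delta_t\le s\sqrt{2\log|\cD|}$. So each of the other terms, of which there are at most $CL$, contributes at most
\[
CS\sqrt{L/j}\cdot\sqrt{C_pjL}\le C_pSL .
\]
Together with \eqref{eq:band} and \eqref{eq:clip}, this gives
\[
\E\sum_t\eps_t\ip{u_t}{\Pi F_t}\le2m\cdot C_pSL^2\le C_pKL^2\sqrt d\;m^{1-1/p}.
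\]
Summing over the bands $m_0\le m\le d$ and using \eqref{eq:avg} proves \eqref{eq:goal}.

\emph{Step 5: the regret.} Let $\Lambda=C_pL^3$ be the factor in \eqref{eq:goal}, and consider a term $T$ as in \eqref{eq:T}. If $p\ge1$, then $T\le r\Lambda Kn^{3/2-1/p}$. If $p\le1$, put $w=\sqrt N\,Km_0^{-1/p}$, so that $m_0=AN^{p/2}w^{-p}$. By \eqref{eq:m0} and \eqref{eq:goal},
\[
T\le m_0\,(r\Lambda w-w^2)=AN^{p/2}\,w^{1-p}(r\Lambda-w)\le An^{p/2}(r\Lambda)^{2-p}.
\]
Theorem~\ref{thm:hilbert}, with $r=512R$, completes the upper bound.

\paragraph{Lower bound.} Let $\cX=\mathbb N$ and $H=\ell_2$, with standard basis $(e_i)$. Take
\[
\cF=\{i\mapsto a_ie_i:\ \|a\|_q\le1\},
\]
where $q=\infty$ if $p=2$. By H\"older's inequality, $\cG$ lies in the unit ball of $\ell_p$.

We check the entropy condition. For $\alpha\ge1$ the zero tree is a cover. For $\alpha<1$, a member of $\cG$ exceeds $\alpha$ in absolute value at no more than $\alpha^{-p}$ points. On a path, record the first visit to each such point together with a rounded value, and predict zero at all other points. This gives a cover of log-cardinality at most $\alpha^{-p}\log(3n/\alpha)$, which is at most $C_pL\alpha^{-p}$ when $\alpha\ge n^{-2/p}$. For smaller $\alpha$, rounding all $n$ values gives log-cardinality at most $n\log(2/\alpha)\le C_p\alpha^{-p}$.

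The choice $x_t=t$, $u_t=e_t$, $\mu_t=0$, $s_t=0$ shows that $\ddir(\cF,\alpha,\alpha)\ge d$ whenever $\alpha\le d^{-1/q}$. If $p\le1$, apply \eqref{eq:diag} with $d=\lfloor n^{p/2}\rfloor$ and $\alpha=d^{-1/q}$. This is allowed for large $n$, since $d/\alpha^2=d^{2/p}\le n$. If $1<p\le2$, take $d=n$, $k=1$ and $\alpha=n^{-1/q}/2$. Then
\[
\cV_n(\cF,2)\ge\Gamma_n(\cF,1)\ge n(\alpha-\alpha^2)\ge\tfrac14\,n^{3/2-1/p}.
\]
This completes the proof. \qed

\end{document}
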